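# Permissive planning with partial orders: how much commitment an unknown STRIPS world can demand

Claude

*Autonomous unpublished manuscript*

## Abstract

Permissive planning, due to DeJong and Bennett, adjusts a planner's bias until its plans work in the real world. Its guarantees cover totally ordered plans, and its authors advise against leaving any ordering decision to the executor. This paper determines how far that restriction can be relaxed.

Fix $n$ plan steps. Suppose that their real behavior is STRIPS, with unconditional effects and any number of unmodeled fluents, and that a fraction $e^{-L}$ of their $n!$ orders work. Then $O(1+\sqrt{nL})$ phases suffice to make every order within the phases work. For $L\le n$ this is the best possible worst-case depth, even among arbitrary partial orders. For $1\le L\le n$, the worst-case loss in the logarithm of the number of linearizations is $\ln L$ per step, up to an additive $O(\ln\ln n)$.

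When all problems share the same step interactions, a plan meeting the depth bound can be learned from successes and failures alone. The cost is polynomial in $n$ and in the reciprocal of a known lower bound on the working fraction. With conditional effects, a total order can be necessary even when half of all orders work.

*Keywords:* Planning; Learning; Planning bias; Partial-order plans; Least commitment; Lower bounds

## 1. Introduction

We ask how much freedom a planner can give its executor when its domain theory is wrong. A minimal commitment planner leaves two steps unordered whenever its theory sees no interaction between them. The real world may contain interactions that the theory omits.

DeJong and Bennett [5] meet this difficulty in their account of permissive planning. Their planner keeps its imperfect theory and learns to prefer plans that succeed when executed. Their tractability results (Theorems 13 and 15 of [5]) treat a plan as a single action sequence. In their conclusion they observe that the planner's bias has no influence on choices made by a separate linearizer. They therefore recommend that the planner go on making decisions until its plan is totally ordered.

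Consider a day of $n$ jobs in a workshop. According to the domain theory the jobs are independent. In reality about $\sqrt n$ of them overheat the drill, so no two of these can be done back to back. Any other job lets the drill cool. A random order gets through the day with constant probability. Yet a partial order that always gets through the day must arrange all the drilling jobs in a chain. One forgotten fluent has forced depth $\sqrt n$.

One might expect many forgotten fluents to force much more. Our first result is that they cannot. In any STRIPS world where a constant fraction of orders work, $O(\sqrt n)$ phases suffice. We obtain the tight bound for every value of this fraction, and nearly tight bounds on the number of linearizations that can be kept. We then show how to learn the phases without learning the world, and show that the conclusion fails in two richer kinds of world.

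Earlier work falls into three groups.

The first relaxes a plan using a domain model assumed to be correct. It rests on the truth criterion for partial orders [4,13], and includes explanation-based generalization [8] and optimization methods [12,15]; see [7] for a recent comparison. Bäckström [1] established the complexity of optimal deordering and reordering. In the workshop these methods would remove every constraint, since their model does not mention the drill.

The second studies how a partial order should be evaluated. Littman, Goldsmith and Mundhenk [9] compare the complexity of scoring it by its best, its worst and its average linearization. Our bounds measure how much ordering is needed to convert success on average into success in the worst case.

The third learns ordering constraints by experiment. Morrison and Cohen [11] design such experiments under the assumption that the constraint between two steps is independent of how the other steps are ordered. The workshop violates this assumption, because what matters is whether a third job intervenes.

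We know of no earlier bound on the depth or flexibility of a valid partial order in terms of the fraction of working orders, even when the world is known.

## 2. A model of partially ordered plans

Let $A$ be a set of $n$ steps, each to be executed once.

**Definition 1.** A *STRIPS world* consists of a finite set of fluents, an initial state, a set of goal fluents, and sets $\mathrm{pre}(v)$, $\mathrm{add}(v)$, $\mathrm{del}(v)$ for each $v\in A$. The last two sets are disjoint. An order of $A$ *works* if every precondition holds when needed and the goal holds at the end. If a fraction $p>0$ of the $n!$ orders work, the *rarity* of the world is $L=\ln(1/p)$.

Negative preconditions can be expressed with complementary fluents. The planner's own STRIPS theory can be included by taking its disjoint union with the real world. An order then works exactly when it both ISolves and ESolves the problem, in the language of [5]. Note that $p$ always refers to all $n!$ orders, so the results say most when the theory itself leaves the steps largely unordered.

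**Definition 2.** A *plan* $Q$ is a partial order on $A$. It is *sound* if all its linearizations work. Its *depth* is the number of steps in a longest chain. If it has $e(Q)$ linearizations, its *commitment* is

$$\kappa(Q)=\ln\frac{n!}{e(Q)}.$$

A *phased plan* is obtained by placing *barriers* in some of the gaps of a total order. The steps between consecutive barriers form a phase. Phases are executed in sequence, and the steps within a phase in any order.

Depth and the number of linearizations are standard measures [1,15]. Soundness here concerns interleavings. We make no claim about physically simultaneous execution.

Add two dummy steps. The step $s$ always comes first and deletes the fluents that are initially false. The step $z$ always comes last and requires the goal. A pair $(d,c)$ of distinct steps is a *threat* if $\mathrm{del}(d)\cap\mathrm{pre}(c)\ne\emptyset$. A set of steps *repairs* the threat if each fluent in this intersection is added by some member of the set. The empty set repairs no threat, and any superset of a repairing set repairs.

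**Lemma 3.** *An order works if and only if, for every threat $(d,c)$ with $d$ before $c$, the steps between $d$ and $c$ repair it.*

This is the familiar truth criterion [4,13], specialized to total orders.

## 3. Properties of working orders

The number of fluents is unrestricted, but rarity limits the number of threats.

**Lemma 4.** *A STRIPS world of rarity at most $L$ has at most $10nL$ threats other than $(s,z)$.*

We generate a random order by giving each step $v$ an independent uniform time $U_v\in[0,1]$, with $U_s=0$ and $U_z=1$. Write $\mathbb E_*$ for expectation conditioned on the order working. For any bounded random variable $X$, Jensen's inequality gives

$$\mathbb E_*X\le L+\ln\mathbb E\big[\mathbf 1_{\text{works}}\,e^X\big].\tag{1}$$

We will want to count steps that land in awkward places. These events are dependent, because the position of one step determines which places are awkward for others. It is enough that the dependence runs in one direction in time.

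**Definition 5.** Let $g_c(t,u)$ be a function of the time $t$ of step $c$ and the times $u$ of the other steps. It is *causal* if it depends on $u$ only through the values $\min(u_v,t)$.

**Lemma 6.** *For each $c\in A$, let $g_c$ be bounded, measurable, nonnegative and causal, with $\int_0^1g_c(t,u)\,dt\le K_c$ for every $u$. Then*

$$\mathbb E\prod_{c\in A}g_c(U_c,U_{-c})\le\prod_{c\in A}K_c.$$

*The same holds if all the functions are causal in reversed time.*

This is an elementary form of the likelihood-ratio martingale for point processes [2]. We include a direct proof.

Suppose that each step $c$ is marked according to a causal rule. Suppose also that, whatever the other times, the times at which $c$ would be marked have measure at most $a_c$. Take $g_c=e$ at those times and $g_c=1$ elsewhere. Lemma 6 and (1) give

$$\mathbb E_*[\text{number of marked steps}]\le L+2\sum_ca_c.\tag{2}$$

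## 4. The depth of sound plans

**Theorem 7.** *In a STRIPS world of rarity $L$, let $\sigma$ be a uniformly random working order. The least number of barriers that turn $\sigma$ into a sound phased plan has expectation at most $20\sqrt{nL}$. In particular, some sound plan has at most $1+20\sqrt{nL}$ phases.*

All proofs are in the appendix, but the idea here is short. Place barriers at $N$ equally spaced times. A threat that $\sigma$ repairs may now go unrepaired, because $d$ can drift later and $c$ earlier. The repair may involve many steps and take a long time, but from any fixed starting point there is only one moment at which it is completed. Drift matters only when an endpoint falls in the same interval as such a moment.

By Lemma 4 and (2), $O(nL/N+L)$ steps are unlucky in this way. Each needs an additional barrier. Taking $N$ near $\sqrt{nL}$ balances the two costs.

The theorem can also be read as a counting result. If every sound plan on $A$ has depth at least $h\ge1$, then at most $n!\exp(-(h-1)^2/(400n))$ orders work.

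The workshop gives the matching lower bound.

**Theorem 8.** *For every $n\ge1$ and $L\ge0$, put $k=1+\lfloor\min(n/3,\sqrt{nL/6})\rfloor$. There is a STRIPS world with one fluent and working fraction $p\ge e^{-L}$ in which:*

*(a) every sound plan has depth at least $k\ge\frac13\min(n,\sqrt{nL})$;*

*(b) a uniformly random linearization of any phased plan with at most $k/2$ phases works with probability at most $p^{1/12}$.*

The worst-case depth over worlds of rarity at most $L$ is therefore of order $\min(n,1+\sqrt{nL})$. Part (b) shows that, for phased plans, the obstacle does not depend on a hostile linearizer.

## 5. The flexibility of sound plans

A total order has commitment about $n\ln n$. A plan with $\sqrt n$ equal phases has about half as much. If the aim is to keep many linearizations, far less commitment suffices.

**Theorem 9.** *There is an absolute constant $C$ such that the following hold for $n\ge3$ and $1\le L\le n$.*

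*(a) Every STRIPS world of rarity at most $L$ has a sound plan with*
$$\kappa(Q)\le n(\ln L+2\ln\ln n+C).$$

*(b) In some STRIPS world of rarity at most $L$, every sound plan has*
$$\kappa(Q)\ge n(\ln L-3).$$

Random probing, as used in [5], is tractable when $1/p$ is polynomial. For $L=a\ln n$ with $a>0$ fixed, the worst-case commitment is of order $\ln\ln n$ per step. When $L$ grows faster than every power of $\ln n$, it is $(1+o(1))\ln L$ per step.

The plan in part (a) uses only about $L\ln^2n$ coarse phases. In addition, it fixes the relative order of $O(n/\ln n)$ steps. The work lies in finding so small a set that secures every repair the coarse phases leave in doubt.

## 6. Phased permissive planning is tractable

We now suppose that the world is unknown. The key fact is that unsoundness always has a witness close to the original order.

A *rotation* acts on a stretch of at least two consecutive positions. It moves the first step of the stretch to its end, or the last step to its beginning. A *neighbor* of $\sigma$ is obtained by rotating one stretch or two disjoint stretches. Its *span* is the set of gaps interior to those stretches. There are at most $n^4$ neighbors.

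**Lemma 10.** *Let $\sigma$ work in a STRIPS world. A set of barriers turns $\sigma$ into a sound phased plan if and only if it meets the span of every failing neighbor. Given the failing neighbors, such a set of at most twice the minimum size can be found in polynomial time.*

The use of small witnesses is related to the notion of bug depth in concurrency testing [3]. The factor two comes from the rounding used for rectangle stabbing in [6].

We use the adequacy values of [5]. A success earns $\alpha$, declining to plan earns $\beta$, and a failure earns $\gamma$, where $\gamma\le\beta\le0<\alpha$. The threshold $T_a$ lies in $(\beta,\alpha)$, and $\Theta=(T_a-\beta)/(\alpha-\beta)$.

Consider a problem class to which one $n$-step schema applies. Call the class *homogeneous* if there is a single STRIPS world such that an execution succeeds exactly when its order works in that world and the problem is benign. Each problem is benign independently, with an unknown probability $q$. This allows failures that have nothing to do with ordering.

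The learner executes one order per problem and observes only success or failure. The adequacy of a plan is that of its worst linearization. A known bound $p_0$ on the working fraction plays the role of $p_{\min}$ in [5].

**Algorithm PPP** (phased permissive planning).

```
Set J = ceil(4 ln(3/δ))
Set K = J (ceil(1/p0) + n^4)             (* bound on the number of tests *)
Set R = ceil((2/Θ) ln(3K/δ))
(* To TEST an order, run it on R new problems.
   It passes if at least one run succeeds. *)
REPEAT J times
    TEST up to ceil(1/p0) uniformly random orders,
        stopping at the first that passes
    IF an order σ passed THEN
        TEST every neighbor of σ
        Choose barriers by Lemma 10 and record the phased plan
END REPEAT
IF nothing was recorded THEN exit with Λ            (* no plan offered *)
Let Q be a recorded plan with fewest phases, and σ its order
Run σ on ceil((α-γ)^2 ln(6/δ) / (2ε^2)) new problems
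IF the mean score is at least Ta THEN exit with Q ELSE exit with Λ
```

**Theorem 11.** *Consider a homogeneous class whose working fraction $p$ is either zero or at least $p_0$. Let $0<\varepsilon\le(T_a-\beta)/2$ and $0<\delta<1$. With probability at least $1-\delta$:*

*(a) PPP returns a plan if some total order has adequacy at least $T_a+\varepsilon$;*

*(b) any plan it returns is sound, has adequacy at least $T_a-\varepsilon$, and has at most $1+80\sqrt{n\ln(1/p)}$ phases.*

*The number of problems used is*

$$O\!\left(\frac{p_0^{-1}+n^4}{\Theta}\,\ln\frac3\delta\,\ln\frac{3n}{p_0\delta}+\frac{(\alpha-\gamma)^2}{\varepsilon^2}\ln\frac6\delta\right),$$

*and the running time is polynomial in this number. Neither depends on the number of fluents.*

The algorithm forms no hypothesis about hidden fluents, so the domain theory is left untouched, as permissive planning requires.

The dependence on $1/p_0$ cannot be removed. Let the world require one secret ordering of $k$ specified steps, so that $p=1/k!$. Until its first success a learner sees only failures. With $E$ executions and one final answer, it therefore finds a uniformly chosen secret with probability at most $(E+1)/k!$.

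## 7. The limits of partial commitment

We have assumed unconditional effects, and interactions that are shared by all problems. Neither assumption can simply be dropped.

**Theorem 12.**

*(a) For $2\le r\le n$ there is a deterministic world with conditional effects, of size polynomial in $n$, in which a fraction $1-1/r$ of the orders work and every sound plan has depth at least $n-r+2$.*

*(b) For $0<\eta<1$ there is a distribution over STRIPS worlds under which every fixed total order works with probability at least $1-\eta$, but every fixed plan that is sound with probability at least $1/2$ has depth at least $\eta n/2$.*

With $r=2$, half of all orders work and only total orders are sound. The model of [5] permits conditional effects, so in its full generality the recommendation of total commitment cannot be improved. Part (b) matters when the executor's choices may be correlated with hidden features of the problem.

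## 8. Summary and conclusions

Permissive planning need not take every ordering decision away from the executor. In a STRIPS world of rarity $L\le n$, depth of order $1+\sqrt{nL}$ is sufficient and can be necessary. One hidden fluent is, up to a constant factor, as bad as any number of them. For homogeneous problem classes, a plan within this bound can be learned from execution outcomes alone. Conditional effects can remove the freedom entirely.

Two questions about flexibility remain open. The bounds of Theorem 9 differ by about $2\ln\ln n$ per step, so we do not know whether commitment $O(n)$ always suffices when $L$ is constant. Also, Theorem 9(a) is an existence result. We do not know whether its plan can be learned as cheaply as the phased plan of Theorem 11.

## Appendix A. Proofs of lemmas and theorems

Write $B(x,y)$ for the set of steps whose times lie in the open interval $(x,y)$. It is empty if $x\ge y$. When $[0,1]$ is divided into $N$ equal *cells*, $t^-$ and $t^+$ denote the left and right ends of the cell containing $t$. Almost surely, the steps of $A$ have distinct times and none lies on a division point. We assume this when checking soundness.

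**Proof of Lemma 3.** Suppose $d$ deletes a precondition of a later step $c$ and no step between them adds it. Then it is false at $c$. Conversely, suppose a precondition of $c$ is false at $c$. Some earlier step, possibly $s$, deletes it. Let $d$ be the last such step. No step between $d$ and $c$ adds the fluent, so $(d,c)$ is unrepaired. □

**Proof of Lemma 4.** Let $m_0$ be the number of threats within $A$. Let $F$ count those threats $(d,c)$ for which $d$ precedes $c$. We first bound $F$ by an entropy argument in the manner of [14].

Reveal a uniform working order $\sigma$ from left to right. For $i\ge2$, let $b_i$ count the steps outside $\{\sigma_1,\dots,\sigma_{i-1}\}$ that $\sigma_{i-1}$ threatens, and put $b_1=0$. None of these steps can be $\sigma_i$, and $\sum_ib_i=F$. The chain rule for entropy gives

$$\ln(p\,n!)\le\sum_{i=1}^n\mathbb E_*\ln(n-i+1-b_i)\le\ln n!-\frac{\mathbb E_*F}{n}.$$

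Hence $\mathbb E_*F\le nL$.

Without conditioning, $\mathbb EF=m_0/2$. Changing $U_v$ changes $F$ by at most $w_v$, the number of steps of $A$ that share a threat with $v$. Also $\sum_vw_v^2\le2nm_0$. The bounded differences inequality [10], in its moment form, states that

$$\mathbb E\,e^{\lambda(\mathbb EF-F)}\le\exp\Big(\frac{\lambda^2}8\sum_vw_v^2\Big).$$

Take $\lambda=1/n$ and apply (1). This gives

$$\frac{m_0}{2n}-L\le L+\frac{m_0}{4n},$$

so $m_0\le8nL$.

A step threatened by $s$ cannot come first, so there are at most $n(1-p)\le nL$ such steps. Likewise, at most $nL$ steps of $A$ threaten $z$. □

**Proof of Lemma 6.** We prove the statement with any interval $[a,1]$ in place of $[0,1]$, using unnormalized Lebesgue measure. The proof is by induction on $|A|$, and the empty case is trivial.

Let $g_c^0(t)$ be the value of $g_c$ when all other times equal 1. Put

$$R_c(t)=K_c-\int_a^tg_c^0(y)\,dy\ \ge0.$$

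Split the integral according to the earliest step $v$ and its time $t$. By causality, the factor for $v$ equals $g_v^0(t)$. For every other step $c$, the function $g_c$ agrees with $g_c^0$ on $[a,t]$, so its integral over $[t,1]$ is at most $R_c(t)$.

With $u_v=t$ fixed, the remaining functions are causal on $[t,1]$. By induction, the whole integral is at most

$$\int_a^1\sum_vg_v^0(t)\prod_{c\ne v}R_c(t)\,dt=\prod_cR_c(a)-\prod_cR_c(1)\le\prod_cK_c.$$

Replacing each time $t$ by $1-t$ gives the reversed statement. □

**Proof of Theorem 7.** If $L=0$, no barrier is needed. If $L>n$, use all $n-1$ barriers. Otherwise let $N=\lceil9\sqrt{nL}\rceil$, and let $m\le10nL$ be the number of threats counted in Lemma 4. In this proof we set $U_s^+=0$ and $U_z^-=1$.

*The barriers.* Give a step $c\in A$ a *front mark* if either of the following holds.

- (F1) For some threat $(d,c)$ with $U_d<U_c$ and some $x\in\{U_d,U_d^+\}$, the set $B(x,U_c)$ repairs the threat but $B(x,U_c^-)$ does not.
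- (F2) The step $c$ threatens an earlier step in its own cell.

Give a step $d\in A$ a *back mark* if, for some threat $(d,c)$ with $U_d<U_c$, the set $B(U_d,U_c)$ repairs the threat but $B(U_d^+,U_c)$ does not.

Place a barrier at each interior cell boundary, immediately before each front-marked step, and immediately after each back-marked step.

*Their number.* The front rule is causal. Fix the times of all steps except $c$, a threat to $c$, and a choice of $x$. The times at which (F1) holds then lie in a single cell. Indeed, suppose that $B(x,t)$ repairs the threat and $t'$ lies in a later cell. Then $B(x,t'^-)\supseteq B(x,t)$ repairs it too, so (F1) fails at $t'$.

Each threat also contributes at most one cell through (F2). So (2) applies to front marks with $\sum a_c\le3m/N$. In reversed time, it applies to back marks with $\sum a_c\le m/N$. The expected number of barriers is at most

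$$N-1+2L+\frac{8m}N\le9\sqrt{nL}+2\sqrt{nL}+\frac{80}9\sqrt{nL}\le20\sqrt{nL}.$$

*Soundness.* Suppose that $U$ works. Take a linearization of the phased plan, and a threat $(d,c)$ with $d$ before $c$ in that linearization.

If $U_c<U_d$, the two steps share a phase and hence a cell. But then (F2) puts a barrier immediately before $d$, separating them. So $U_d<U_c$, and $B(U_d,U_c)$ repairs the threat by Lemma 3.

If $B(U_d^+,U_c)$ repairs it, set $x=U_d^+$. Otherwise $d\ne s$ and $d$ has a back mark, and we set $x=U_d$. In both cases $B(x,U_c)$ repairs the threat, and every step later than $x$ is forced to follow $d$.

If $B(x,U_c^-)$ repairs it, set $y=U_c^-$. Otherwise $c\ne z$ and $c$ has a front mark by (F1), and we set $y=U_c$. Now $B(x,y)$ repairs the threat, and all its members are forced between $d$ and $c$. By Lemma 3, the linearization works. □

**Proof of Theorem 8.** The single fluent is initially true, and the goal is empty. There are $k$ *hot* steps that require and delete it. All other steps add it. An order works exactly when no two hot steps are adjacent, so

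$$p=\frac{\binom{n-k+1}k}{\binom nk}=\prod_{j=0}^{k-1}\Big(1-\frac{k-1}{n-j}\Big).\tag{A.1}$$

If $k=1$, then $p=1$. Otherwise $k-1\le n/3$ implies that each subtracted fraction is at most $3(k-1)/(2n)\le1/2$. Since $-\ln(1-x)\le2x$ on $[0,1/2]$,

$$\ln(1/p)\le3k(k-1)/n\le6(k-1)^2/n\le L.$$

(a) Two incomparable steps can be made adjacent, in either order, in some linearization. List all their predecessors first, then the two steps, then the rest. So the hot steps form a chain in every sound plan.

(b) Suppose there are $h\le k/2$ phases, and phase $i$ has $n_i$ steps of which $k_i$ are hot. The probability that phase $i$ has no adjacent hot steps is either zero or given by (A.1). In both cases it is at most $\exp(-k_i(k_i-1)/n_i)$. By Cauchy–Schwarz,

$$\sum_i\frac{k_i(k_i-1)}{n_i}\ge\sum_i\frac{\max(k_i-1,0)^2}{n_i}\ge\frac{(k-h)^2}n\ge\frac{k^2}{4n}\ge\frac{\ln(1/p)}{12}.$$

The phases are ordered independently, which proves the claim. □

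**Proof of Theorem 9(a).** Let $N=\lceil L\ln^2n\rceil\ge2$. It suffices to find a sound plan of commitment at most $n\ln N+O(n)$. If $N>n$, any working total order will do, so assume $N\le n$.

Number the cells $1,\dots,N$, with $s$ in the first and $z$ in the last. Divide each cell into $\lceil n/N\rceil$ equal *slots*. The total number $M$ of slots lies in $[n,2n]$. For a set of times, $|\cdot|$ denotes its measure.

*Blocked times.* For a threat $e=(d,c)$ with $c\in A$, let $\tau_e$ be the first time $y$ such that the steps other than $c$ in $(U_d,y]$ repair $e$. Put $\tau_e=1$ if there is none. Define

$$Y_c=\bigcup_{e=(d,c)}(U_d,\tau_e].$$

These are the times at which $c$ would meet an unrepaired threat. The set $Y_c$ does not depend on $U_c$, and the condition $t\in Y_c$ is causal. If $U$ works, then $U_c\notin Y_c$.

Define $X_d$, for $d\in A$, as the mirror image. It consists of the times $x$ such that some threat $(d,c)$ with $x<U_c$ is not repaired by $B(x,U_c)\setminus\{d\}$.

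*Links.* Suppose $c\in A$ is placed at time $t$ in cell $j$. We say that $c$ is *linked* to cells $j-1$ and $j$. It is also linked to a cell $i\le j-2$, with right end $x$, if $B(x,t)$ repairs all threats to $c$ from cell $i$ but $B(x,t^-)$ fails to repair at least one of them.

Fix $i$ and the other times. The times $t$ at which $c$ is linked to $i$ lie in at most three cells. These are $i$, $i+1$, and at most one more, by the monotonicity argument used for (F1).

Let $Z_c(t)$ be the union of those slots in linked cells that meet $[U_d,\tau_e]\cap[0,t)$ for some threat $e=(d,c)$. Put

$$\varphi_c(t)=\min\big(1,\ N|Z_c(t)|/6\big).$$

This is a causal function.

*The plan.* We *pin* a union $Z$ of slots according to three rules.

- (P1) Pin cells $1$, $2$, $N-1$ and $N$.
- (P2) Pin the cell of $c$ if the interior of the preceding cell lies in $Y_c$. Pin the cell of $d$ if the interior of the following cell lies in $X_d$.
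- (P3) For each $c\in A$, pin $Z_c(U_c)$ if $\varphi_c(U_c)<1$. Otherwise pin the cell of $c$ and the preceding cell, if there is one.

Let $S$ consist of the steps of $A$ with times in $Z$, together with both ends of every threat within $A$ whose ends lie in the same or adjacent cells. The plan $Q$ orders two steps as $U$ does if they lie in different cells or both belong to $S$. It imposes no other relations, and it is a partial order.

Suppose cell $i$ contains $n_i$ steps of $A$, of which $s_i$ are in $S$. Then $e(Q)=\prod_in_i!/s_i!$. Since $n!/\prod_in_i!\le N^n$,

$$\kappa(Q)\le n\ln N+|S|\ln n.\tag{A.2}$$

It remains to show that $\mathbb E_*|S|=O(n/\ln n)$, and that $Q$ is sound whenever $U$ works.

*The measure of $Z$.* Let $f_c(t)$ indicate that $c$, placed at $t$, triggers the first half of (P2). Each triggering cell follows a cell that lies in $Y_c$ up to endpoints, so $\int f_c\le|Y_c|$. The causal function $\mathbf 1[t\notin Y_c]\,2^{f_c(t)}$ therefore has integral at most $1-|Y_c|+\int f_c\le1$.

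By Lemma 6 and (1), the expected number of triggering steps is at most $L/\ln2$. The same holds for the second half of (P2), in reversed time.

For (P3), let $m_c$ be the number of threats to $c$. Let $Y_c'$ be the union of all slots that meet $[U_d,\tau_e]$ for some threat $e=(d,c)$. Then $|Y_c'|\le|Y_c|+2m_c/n$. Each cell is linked for a set of times of measure at most $3/N$, so

$$\int_0^1\varphi_c(t)\,dt\le\frac N6\cdot\frac3N\,|Y_c'|=\frac{|Y_c'|}2.$$

Since $e^x\le1+2x$ on $[0,1]$,

$$\int_0^1\mathbf 1[t\notin Y_c]\,e^{\varphi_c(t)}\,dt\le1-|Y_c|+|Y_c'|\le1+\frac{2m_c}n.$$

Lemmas 4 and 6, with (1), give $\mathbb E_*\sum_c\varphi_c(U_c)\le21L$. In either branch of (P3), step $c$ pins measure at most $6\varphi_c(U_c)/N$. Adding the contributions of the three rules,

$$\mathbb E_*|Z|\le\frac{4+2L/\ln2+126L}N\le\frac{133L}N.$$

*The size of $S$.* For a union $W$ of $r(W)$ slots, let $\nu(W)$ be the number of steps of $A$ in it. For fixed $W$ this number is binomial with mean at most $r(W)$, so $\mathbb Ee^{\nu(W)}\le e^{2r(W)}$. Summing over all unions of slots,

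$$\mathbb E\sum_We^{\nu(W)-(2+\ln M)r(W)}\le(1+1/M)^M\le e.$$

The random set $Z$ contributes one term of this sum. Hence (1) gives

$$\mathbb E_*\nu(Z)\le(2+\ln M)\,M\,\mathbb E_*|Z|+L+1=O(n/\ln n),$$

where we used $L\ln^2n\le N\le n$.

Every other member of $S$ shares a threat with a step in the same or an adjacent cell. Count separately those with an earlier partner and those with a later one. In each direction, (2) applies with $\sum a_c\le4m/N$, where $m\le10nL$. Their expected number is at most $2L+16m/N=O(n/\ln^2n)$. Thus $\mathbb E_*|S|=O(n/\ln n)$.

*Soundness.* Suppose $U$ works. Let $e=(d,c)$ be a threat with $d$ before $c$ in some linearization of $Q$. The plan orders the ends of every threat as $U$ does, so $U_d<U_c$, and $B(U_d,U_c)$ repairs $e$. Let $d$ lie in cell $i$ and $c$ in cell $j$. We find a repairing set that $Q$ forces between them. Call a cell pinned if all of it is pinned.

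*Case 1: both cells are pinned.* All of $B(U_d,U_c)$ is forced between $d$ and $c$.

*Case 2: $j\le i+1$, and the cells are not both pinned.* By (P1), neither step is a dummy, so both belong to $S$. By (P3), $\varphi_c(U_c)<1$ and $Z_c(U_c)$ is pinned. Since $c$ is linked to both cells and $\tau_e<U_c$, that set contains $[U_d,\tau_e]$. The steps in $(U_d,\tau_e]$ therefore belong to $S$. They repair $e$ and are forced between $d$ and $c$.

*Case 3: $j\ge i+2$, and the cells are not both pinned.* Rule (P2) has two consequences.

- If cell $j$ is not pinned, then $B(U_d,U_c^-)$ repairs $e$. Otherwise the interior of cell $j-1$ would lie in $Y_c$.
- If cell $i$ is not pinned, then $B(U_d^+,U_c)$ repairs every threat $(d',c)$ with $d'$ in cell $i$. Otherwise the interior of cell $i+1$ would lie in $X_{d'}$.

If only cell $i$ is pinned, the first set is forced between $d$ and $c$. If only cell $j$ is pinned, the second set is.

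Suppose neither is pinned, so that neither step is a dummy. If $B(U_d^+,U_c^-)$ repairs $e$, we are done, since its members lie in intermediate cells. Otherwise the second consequence shows that $c$ is linked to cell $i$. Cell $j$ is not pinned, so (P3) pins $Z_c(U_c)$. Hence $d$, and all steps of $(U_d,\tau_e]$ in cell $i$, belong to $S$. Every step of $(U_d,\tau_e]$ is therefore forced after $d$. The first consequence gives $\tau_e<U_c^-$, so these steps are also forced before $c$. They repair $e$.

By Lemma 3, $Q$ is sound. Choose a working $U$ for which $|S|$ is at most its mean, and apply (A.2). □

**Proof of Theorem 9(b).** Let $g=\lceil3n/L\rceil+1$, so that $4\le g\le5n/L$. Number the steps $1,\dots,n$ and color them by their residues modulo $g$. There is one fluent for each color, initially true, and the goal is empty. Each step requires and deletes the fluent of its own color, and adds all the others. An order works exactly when no two adjacent steps have the same color.

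Build a uniform order by inserting the steps $1,\dots,n$ in turn. Step $i$ has $i$ possible positions. At most $2(i-1)/g$ of them are next to a step of its own color. If every insertion avoids these positions, the final order works. Hence

$$p\ge(1-2/g)^n\ge e^{-3n/g}\ge e^{-L}.$$

As in Theorem 8(a), each color class is a chain in any sound plan $Q$. If the classes have sizes $k_1,\dots,k_g$, then $e(Q)\le n!/\prod_ik_i!$. Using $k!\ge(k/e)^k$ and convexity,

$$\kappa(Q)\ge\sum_ik_i\ln\frac{k_i}e\ge n\ln\frac n{eg}\ge n(\ln L-3).\qquad\square$$

**Proof of Lemma 10.** An order linearizes the phased plan exactly when, at every barrier, its prefix contains the same steps as the prefix of $\sigma$. For a neighbor, these prefix sets differ exactly at the gaps in its span. So a neighbor is a linearization exactly when its span contains no barrier. This proves necessity.

Suppose the plan is unsound. By Lemma 3, some linearization has an unrepaired threat $(d,c)$. Regard each dummy as a phase of its own, and start from $\sigma$.

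If $d$ and $c$ share a phase, move $d$ to the position immediately before $c$. Otherwise move $d$ to the end of its phase and $c$ to the beginning of its phase. In the first case no step remains between them. In the second case only the intermediate phases remain, and these lay between $d$ and $c$ in the failing linearization as well.

In both cases the new order fails, and so it differs from $\sigma$. It is a neighbor whose span contains no barrier. This proves sufficiency.

For the approximation, give the gaps nonnegative weights of minimum total, subject to each failing span having weight at least 1. This is a linear program, and its value $V$ is at most the optimal number of barriers. Each span is a union of at most two intervals of gaps. From each failing span, keep one interval of weight at least $1/2$.

Repeatedly choose the unmet kept interval that ends first, and put a barrier at its last gap. The chosen intervals are pairwise disjoint, so at most $2V$ barriers are placed. □

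**Proof of Theorem 11.** An order that passes TEST certainly works. If $p=0$, the algorithm returns $\Lambda$, as required. Otherwise every working order and every sound plan has adequacy $a=\gamma+q(\alpha-\gamma)$. By Hoeffding's inequality, the final sample mean differs from $a$ by $\varepsilon$ or more with probability at most $\delta/3$. This settles the case $a<T_a-\varepsilon$.

Suppose $a\ge T_a-\varepsilon$. Then

$$q\ge\frac{T_a-\varepsilon-\gamma}{\alpha-\gamma}\ge\frac{T_a-\varepsilon-\beta}{\alpha-\beta}\ge\frac\Theta2.$$

A working order therefore fails TEST with probability at most $e^{-\Theta R/2}\le\delta/(3K)$. Except with probability $\delta/3$, the run agrees with one that uses the same random orders and error-free tests.

In the error-free run, each round finds a working order with probability at least $1-1/e>1/2$. That order is uniform among working orders. By Theorem 7 and Markov's inequality, with probability at least $1/2$ it needs at most $40\sqrt{nL}$ barriers. The probability that no round finds such an order is at most $(3/4)^J\le\delta/3$.

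Outside these three bad events, Lemma 10 shows that every recorded plan is sound and that the selected plan has at most $80\sqrt{nL}$ barriers. It is returned if $a\ge T_a+\varepsilon$. The algorithm uses at most $KR$ problems in addition to the final sample, which gives the stated bound. □

**Proof of Theorem 12.** (a) Number the steps $1,\dots,n$. The world keeps counters $x_1,\dots,x_n,y$ modulo $r$, all initially zero. Step $j$ adds $x_j$ to $y$ and increments $x_i$ for each $i<j$. The goal is $y\ne0$. Use one fluent for each value of each counter, and one for the goal. Each step then needs $O(nr+r^2)$ conditional effects.

At the end, $y$ is the number of inversions of the order, modulo $r$. For a uniform order, the number of inversions is a sum of independent variables uniform on $\{0,\dots,i-1\}$, for $i=1,\dots,n$. The term with $i=r$ makes the sum uniform modulo $r$. So $p=1-1/r$.

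Given a plan of depth $h$, group its steps by the length of the longest chain ending at them. This gives $h$ antichains, of sizes $n_1,\dots,n_h$. List the antichains in sequence, each in increasing numerical order. Now reverse each one by adjacent swaps that each add one inversion.

Every order encountered is a linearization, and the number of swaps is $\sum_i\binom{n_i}2\ge n-h$. If $n-h\ge r-1$, one of these orders has an inversion count divisible by $r$. Soundness therefore requires $h\ge n-r+2$.

(b) Select each ordered pair $(d,c)$ of distinct steps independently with probability $\eta/n$. For each selected pair, create a fluent that is initially true, required by $c$, deleted by $d$, and added by every step except $d$. The goal is empty. An order fails exactly when $d$ immediately precedes $c$ for some selected pair. So a fixed order fails with probability at most $\eta$.

By the partition into antichains in part (a), a plan of depth $h$ has at least $\sum_in_i(n_i-1)\ge n^2/h-n$ ordered pairs of incomparable steps. Selecting any one of these pairs makes the plan unsound. Hence it is sound with probability at most $\exp(-\eta(n/h-1))$. For this to be at least $1/2$, we need

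$$h\ge\frac{\eta n}{\eta+\ln2}\ge\frac{\eta n}2.\qquad\square$$
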